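\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cov}{\mathsf{N}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{Lower Bounds and Near-Optimal Pseudo-Metrics for One-Bit Embeddings of Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantee of Iwen, Lybrand, Nelson and Saab for one-bit compressed sensing on a manifold rests on a binary embedding. The bits are produced without knowledge of the manifold, and a pseudo-metric $\|V(q-q')\|_2$ reproduces distances up to an additive error $\eps$. Their analysis spends order $\eps^{-4}\log(1/\eps)$ bits on this. We determine how far that number can be lowered when $\eps$ is small and the ambient dimension is large.
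If $V$ is also chosen without knowledge of the manifold, every encoder needs order $d\eps^{-2}\log(1/\eps)$ bits for round $d$-spheres. Noise-shaped Gaussian measurements attain this when $\eps\le 1/d$.
If $V$ may be fitted to the manifold, then for fixed dimension $d$ and fixed bounds on reach and volume, the worst-case number of bits is $\eps^{-2d/(d+4)}$ up to one factor of $\log(1/\eps)$. For unquantized measurements this order is exact.
We also find, up to logarithms, the best coordinatewise accuracy of an affine recovery step. The lower bounds do not apply to general nonlinear decoders.
\end{abstract}

\section{Introduction}
One-bit compressed sensing asks what can be learned about a structured signal when each linear measurement is stored as a single bit. Iwen, Lybrand, Nelson and Saab \cite{ILNS} treat signals on a $d$-dimensional manifold $K\subset\R^N$. Their encoder applies a noise-shaping quantizer to random measurements and knows nothing about $K$. Their decoder holds a Geometric Multi-Resolution Analysis (GMRA) of $K$ \cite{ACM}, whose level $j$ consists of $O(2^{dj})$ centers with approximate tangent planes. Step~1 of the decoder picks the center whose bits are closest to the observed ones in a pseudo-metric $\|V(q-q')\|_2$. Step~2 solves a least squares problem on the plane of that center.

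The error is shown to be $O(2^{-j})$ when the number $m$ of bits exceeds $j2^{4j}$, times factors for complexity and confidence. This is for distributed noise shaping; with $\Sigma\Delta$ the factor $j$ becomes $j^2$ \cite[Theorem~2, Remark~3]{ILNS}. The power of $2^j$ comes from asking the pseudo-metric to reproduce distances up to the additive error $\eps=2^{-j}$.

We find the cost of this requirement for arbitrary encoders that do not know $K$, when $N$ is large. If $V$ is fixed in advance, as in \cite{ILNS}, then $j2^{4j}$ can be replaced by $j2^{2j}$ and by nothing smaller (Theorem~\ref{thm:fixed}). The new point is that the factor $j$ is necessary. The decoder does know $K$, however, so it could fit $V$ to the manifold while keeping the same bits. We show that the optimal power is then $2^{2dj/(d+4)}$ (Theorem~\ref{thm:fitted}). Thus the same bits support a distortion far below $m^{-1/2}$, but in the worst case no encoder and no matrix $V$ make it decay faster than $m^{-1/2-2/d}$. The same tools show how accurate an affine rule in Step~2 can be (Corollary~\ref{cor:step2}).

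\section{Background}
Iwen et al.~\cite{IKKM} studied recovery on manifolds from the signs of Gaussian measurements. The noise-shaping embedding that replaces these signs in \cite{ILNS} is due to Huynh and Saab \cite{HS}, and the distributed quantizer is due to Chou and G\"unt\"urk \cite{CG}. It spends about $\log(1/\eps)$ bits on each coordinate of a Johnson--Lindenstrauss map.

Earlier lower bounds do not show that this logarithm is needed. For oblivious embeddings of $n$ points, Yi, Caramanis and Price \cite{YCP} and Dirksen and Stollenwerk \cite{DS} prove $m\gtrsim\eps^{-2}\log n$. They allow any rule for reading distances from the bits, and in that generality the bound is sharp on the sphere. Indeed, Hamming distances between $O(\eps^{-2}\log n)$ sign bits give all angles, and hence all chords, to accuracy $\eps$. On a $d$-sphere, $O(d\eps^{-2})$ sign bits suffice \cite{OR}. Zhang and Saab \cite{ZS} obtain a logarithm by a volume argument, for schemes that first project linearly and then quantize the image accurately. Theorem~\ref{thm:fixed} assumes nothing about how the encoder works, and it separates Euclidean pseudo-metrics from general rules.

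Without quantization, $p$ random measurements embed a manifold with distortion about $p^{-1/2}$; see \cite{EW}. The dimension lower bounds of \cite{IST} address reach and volume, and stay bounded as the distortion tends to zero. We know of no earlier bounds for oblivious measurements with a fitted metric. The exponent $1/2+2/d$ does occur in the entropy and approximation of convex hulls of smooth dictionaries \cite{SX}, and Corollary~\ref{cor:step2} is a close relative of those results.

Several of our tools are borrowed. Superposing random signs at geometric scales is standard in sketching lower bounds \cite{DIPW}. Treating a dominant subspace exactly and the remainder randomly is familiar from trace estimation \cite{MMMW}. Lemma~\ref{lem:thin} and the first half of Lemma~\ref{lem:eval} adapt known arguments for convex hulls \cite{CKP} and for inner product embeddings \cite{AK}.

\section{Problem Formulation and Notation}
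Unmarked norms are Euclidean norms of vectors and operator norms of matrices, and $B_2^N$ is the unit ball. For a set $T$, let $w(T)=\E\sup_{t\in T}\ip{g}{t}$ with $g$ standard Gaussian, and let $\rad(T)=\sup_{t\in T}\|t\|$. Let $\Cov(T,s)$ be the least size of an $s$-net in $T$. We write $P_H$ for the orthogonal projection onto $H$.

A \emph{sketch} is a random map $q\colon B_2^N\to\R^m$ whose law does not depend on the set $K$ being embedded. It is an \emph{$m$-bit encoder} if its values lie in $\{\pm1\}^m$. The \emph{distortion} of a map $F$ into a Euclidean space is
\[
\dis_K(F):=\sup_{x,y\in K}\big|\,\|F(x)-F(y)\|-\|x-y\|\,\big|.
\]
\emph{We ask how small $\dis_K(Vq)$ can be, first when $V$ is chosen without knowledge of $K$, and then when it may depend on $K$.}

Fix $d\ge1$, $0<\tau\le1/4$ and $\Lambda\ge\mathrm{vol}(\Sph^d)$. Let $\Mc$ be the class of smooth compact $d$-dimensional submanifolds of $B_2^N$, without boundary, with reach at least $\tau$ and volume at most $\Lambda$. In Theorem~\ref{thm:fixed} and Lemma~\ref{lem:scales} all constants are absolute. Elsewhere, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the meaning of ``$p$ large'', depend only on $d,\tau,\Lambda$.

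We use the following published facts. Here $T_x$ is the linear tangent space at $x$.
\begin{itemize}
\item A compact submanifold has reach at least $\tau$ if and only if
\begin{equation}\label{eq:reach}
\dist(y-x,T_x)\le\|y-x\|^2/(2\tau)
\end{equation}
for all its points $x,y$ \cite[Theorem~4.18]{Fed}. For $K\in\Mc$, the angle between $T_x$ and $T_y$ is $O(\|x-y\|)$, and $\Cov(K\cap B(x,r),s)\lesssim(r/s)^d$ for $x\in K$ and $0<s\le r\le2$; see \cite{BLW,NSW}.
\item If $G$ is $p\times N$ with independent $\mathcal N(0,1/p)$ entries and $u\ge1$, then with probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:dev}
\sup_{z\in T}\big|\|Gz\|-\|z\|\big|\le C_*\,\frac{w(T)+u\rad(T)}{\sqrt p},
\end{equation}
where $C_*\ge1$ is absolute \cite{LMPV}. We put $\zeta:=1/(8C_*)$.
\item For a seminorm $|\cdot|_*$ on a Euclidean space, the Euclidean ball of radius $\eta$ is covered by at most $\exp\big(C(\eta\,\E|g|_*/\eps)^2\big)$ translates of $\{|v|_*\le\eps\}$. This is the dual Sudakov inequality \cite{LT}.
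\item The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{Sid}.
\end{itemize}
We also use Gaussian concentration, Bernstein's inequality and Dudley's entropy bound.

\section{Main Results}
All our upper bounds use Algorithm~\ref{alg:enc}, which is the distributed noise-shaping encoder of \cite{CG,HS} with a particular choice of parameters.

\begin{algorithm}
\caption{Encoder with integer parameter $p\ge3$}\label{alg:enc}
Set $\beta=3/2$, $\lambda=\lceil20\log p\rceil$ and $m=p\lambda$. Draw a standard Gaussian $A\in\R^{m\times N}$.

\textbf{Measure:} Compute $y=Ax/(8\sqrt m)$ and split it into $p$ blocks of length $\lambda$.

\textbf{Quantize:} In each block, start from $u_0=0$ and set $q_i=\mathrm{sign}(y_i+\beta u_{i-1})\in\{\pm1\}$ and $u_i=y_i+\beta u_{i-1}-q_i$.
\end{algorithm}

With the row vector $v=(\beta^{-1},\dots,\beta^{-\lambda})$, define
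\[
\Vt:=\frac{8\sqrt m}{\|v\|\sqrt p}\,I_p\otimes v,\qquad G:=\frac{\Vt A}{8\sqrt m}.
\]
The $p\times N$ matrix $G$ has independent $\mathcal N(0,1/p)$ entries.

\begin{thm}[Fixed pseudo-metric]\label{thm:fixed}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for $d\ge1$, $\nu\ge5$ and $0<\eps\le\eps_0$.

(a) Let $N\ge(d+\nu)\eps^{-2}\log(1/\eps)$. Let $\mathcal F$ be either the family of great $d$-spheres in $\Sph^{N-1}$, or the family of subsets of $\Sph^{N-1}$ with at most $2^d+2$ points. Let $q$ be an $m$-bit encoder and $V$ a random matrix, with a joint law that does not depend on $K$. If $\Prob(\dis_K(Vq)\le\eps)\ge1-e^{-\nu}$ for every $K\in\mathcal F$, then
\[
m\ge c\,(d+\nu)\,\eps^{-2}\log(1/\eps).
\]
The same holds with $V$ replaced by any random map from $\{\pm1\}^m$ into a Euclidean space.

(b) Let $K\subset B_2^N$, $\kappa\ge w(K)^2+\nu$ and $p=\lceil C\kappa\eps^{-2}\rceil$. Then Algorithm~\ref{alg:enc} uses $O(\kappa\eps^{-2}\log(\kappa/\eps))$ bits, and $\dis_K(\Vt q)\le\eps$ with probability at least $1-e^{-\nu}$.
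\end{thm}

In both families $w(K)^2=O(d)$, so the two bounds agree up to an absolute constant when $\eps\le1/(d+\nu)$.

\begin{proof}
(a) Since $e^{-5}<0.01$, Lemma~\ref{lem:scales} applies with $b=d$. This suffices if $\nu<9$. If $\nu\ge9$, it also applies with $b=\lfloor\nu/4\rfloor$. Indeed, every pair of unit vectors lies in a member of $\mathcal F$, a set of $2^b+2$ points has at most $2\cdot4^b$ pairs, and $2\cdot4^be^{-\nu}<0.01$. Take the larger of the two bounds.

(b) Apply \eqref{eq:dev} to $K-K$ with $u^2=\nu+1$, and add the quantization error from Lemma~\ref{lem:enc}.
\end{proof}

\begin{thm}[Fitted pseudo-metric]\label{thm:fitted}
(a) Let $N\ge80m+d$, and let $q\colon B_2^N\to\R^m$ be any sketch, binary or not. There is $K\in\Mc$ such that, with probability at least $0.9$, every matrix $V$ satisfies
\[
\dis_K(Vq)\gtrsim m^{-1/2-2/d}.
\]

(b) Let $K\in\Mc$, with $N$ arbitrary, and let $q$ be given by Algorithm~\ref{alg:enc} with $p$ large. With probability at least $1-1/p$ there is a matrix $W$, depending on $K$ and $G$, such that
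\[
\max\big\{\dis_K(WG),\ \dis_K(W\Vt q)\big\}\lesssim p^{-1/2-2/d}\asymp\Big(\frac{\log m}{m}\Big)^{1/2+2/d}.
\]
\end{thm}

For large $N$, the number of real measurements needed for distortion $\eps$ on $\Mc$ is therefore of exact order $\eps^{-2d/(d+4)}$, and nonlinear sketches do no better than Gaussian ones. The number of bits is larger by at most $O(\log(1/\eps))$ times.

\begin{proof}
(a) Apply Lemma~\ref{lem:example} with $r=1$ and a power of two $n\in[40m,80m)$. Let $S\subset\R^n$ be spanned by the vectors $(q_l(x_a))_{a\le n}$ for $l\le m$, the constant vector, and $(\ip{u_a}{u_*})_{a\le n}$. Then $\dim S\le3m$, so $S$ captures at most $4m\le n/10$ columns. Hence some fixed column $i$ is captured with probability at most $0.1$. Take $K=K_i$.

Suppose $\dis_K(Vq)=\eps\le1$. By Lemma~\ref{lem:rigid}(i), a single affine function of $q(x_a)$ approximates
\[
\ip{x_a}{y_i}=\ip{u_a}{u_*}+c_0\eta\,s_{a,i}
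\]
to within $5\eps/2$ for every $a$. So column $i$ is within $5\eps/(2c_0\eta)$ of $S$ in the maximum norm. Unless it is captured, $\eps>c_0\eta/5\gtrsim m^{-1/2-2/d}$.

(b) Take $W$ from Lemma~\ref{lem:fit}. Dudley's bound gives $w(K)\lesssim1$, so Lemma~\ref{lem:enc} applies. Quantization adds at most $2\|W\|p^{-3}\lesssim p^{-1/2-2/d}$ to the distortion.
\end{proof}

When its norm constraint is inactive, the least squares problem in Step~2 of \cite{ILNS} applies an affine map to the bits. This map serves a cell of radius $r\asymp2^{-j}$. The next result describes the best possible map of this kind.

\begin{cor}[Affine recovery on a cell]\label{cor:step2}
(a) Let $0<r\le1$ and $N\ge80m+d$. There are $K\in\Mc$ and $x_0\in K$ such that every map $q\colon K\to\R^m$ and every affine $L\colon\R^m\to\R^N$ satisfy
\[
\sup_{x\in K\cap B(x_0,r)}\|Lq(x)-x\|_\infty\gtrsim r^2m^{-1/2-2/d}.
\]
(b) Let $K\in\Mc$ and $x_0\in K$, let $p$ be large, and let $p^{-1/4}\le r\le1$. For $q$ from Algorithm~\ref{alg:enc}, with probability at least $1-1/p$, some linear $L$ (depending on the cell and on $G$) makes this supremum $O(r^2p^{-1/2-2/d})$.
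\end{cor}

\begin{proof}
(a) In Lemma~\ref{lem:example} take $n$ as above, $K=K_1$ and $x_0=x_1$. Each coordinate of $Lq(x_a)$, as a function of $a$, lies in the space $S$ above. Some column is not captured, and in the corresponding coordinate the error exceeds $\eta/2$.

(b) By Lemma~\ref{lem:geom}, Lemma~\ref{lem:eval} applies to the cell with $\delta\asymp r^2p^{-2/d}$. Use it for each coordinate functional, stack the resulting rows into a matrix $U$, and set $L=U\Vt$. By Lemma~\ref{lem:enc}, each coordinate has error $O(\delta/\sqrt p+p^{-3})$. The first term dominates because $r\ge p^{-1/4}$.
\end{proof}

\begin{remark}
If the distortion on $K$ together with the level-$j$ centers is $\eps$, then Step~1 returns a center at most $2\eps$ farther from $x$ than the nearest one. With $\eps\asymp2^{-j}$ this is the conclusion of \cite[Lemma~3]{ILNS}. For Gaussian measurements, Theorem~\ref{thm:fixed} thus gives that lemma with $j2^{2j}$ in place of $j2^{4j}$. For $K\in\Mc$ with centers on $K$, Theorem~\ref{thm:fitted} gives it with $O(j2^{2dj/(d+4)})$ bits and a fitted pseudo-metric.
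\end{remark}

\subsection{Lemmas for the lower bounds}
A map of small distortion into a Euclidean space nearly preserves inner products and affine relations.

\begin{lem}\label{lem:rigid}
Let $K\subset B_2^N$ and $\dis_K(F)\le\eps\le1$.

(i) For $\pm y\in K$, put $\ell_y(\xi):=\frac14\big(\|\xi-F(-y)\|^2-\|\xi-F(y)\|^2\big)$. This function is affine, its gradient $f_y=\frac12(F(y)-F(-y))$ has norm at most $3/2$, and $|\ell_y(F(x))-\ip{x}{y}|\le5\eps/2$ for all $x\in K$.

(ii) If $x_i\in K$, $\sum a_i=0$ and $\sum a_ix_i=0$, then $\|\sum a_iF(x_i)\|^2\le\frac52\eps\,(\sum|a_i|)^2$.
\end{lem}

\begin{proof}
The map $F$ changes squared distances by at most $\eps(4+\eps)\le5\eps$. Part (i) follows by polarization. For (ii), apply the identity $\|\sum a_iz_i\|^2=-\frac12\sum_{i,l}a_ia_l\|z_i-z_l\|^2$ to $z_i=x_i$ and to $z_i=F(x_i)$, and subtract.
\end{proof}

In the next proof, one point carries independent signs at about $\log(1/\eps)$ scales. Part (ii) magnifies each fine scale to unit size, and part (i) then reads its signs. The magnification error is much larger than $\eps$, but few extra bits suffice to correct it in the directions that matter.

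\begin{lem}\label{lem:scales}
Let $b\ge1$ be an integer, $\eps\le\eps_0$ and $N\ge b\eps^{-2}\log(1/\eps)$. Let $F=\pi\circ q$, where $q$ is an $m$-bit encoder and $\pi$ is a random map into a Euclidean space. Suppose that $\Prob(\dis_T(F)\le\eps)\ge0.99$ for every set $T$ of at most $2^b+2$ unit vectors spanning at most $b+1$ dimensions. Then $m\gtrsim b\eps^{-2}\log(1/\eps)$.
\end{lem}

\begin{proof}
Put $n=\lfloor(100\eps)^{-2}\rfloor$, $k=nb$ and $t_0=\lfloor\frac14\log_2(1/\eps)\rfloor$, so that $t_0k+1\le N$. Let $\omega$ denote the randomness of $(q,\pi)$. Independently of it, draw independent uniform vectors $s_0,\dots,s_{t_0-1}\in\{\pm1\}^k$. Reserve $t_0$ disjoint groups of $k$ coordinates, and let $S_t$ be the unit vector equal to $s_t/\sqrt k$ on group $t$. Let $Y_{t_0}$ be a coordinate vector outside these groups, and define unit vectors
\[
Y_t=\tfrac{\sqrt3}{2}S_t+\tfrac12Y_{t+1},\qquad X=Y_0 .
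\]
Fix $1\le t<t_0$ and let $\mathcal D=(\omega,s_0,\dots,s_{t-1},q(X))$. We claim that the conditional entropy, in bits, satisfies
\begin{equation}\label{eq:ent}
\mathsf H(s_t\mid\mathcal D)\le k/2 .
\end{equation}
The lemma then follows from the chain rule for mutual information:
\[
m\ge\sum_{t=1}^{t_0-1}\mathsf I\big(s_t;q(X)\mid\omega,s_0,\dots,s_{t-1}\big)\ge(t_0-1)k/2 .
\]

\emph{Magnifying scale $t$.} Write $Y=Y_t$. Then $X=\sqrt{1-4^{-t}}\,Z+2^{-t}Y$, where the unit vector $Z$ is determined by $s_0,\dots,s_{t-1}$. Define $a_0=2^t$ and $a_1,a_2$ by
\[
a_1+a_2=1-2^t,\qquad a_1-a_2=-\sqrt{4^t-1}.
\]
Then $Y=a_0X+a_1Z+a_2(-Z)$ is an affine combination with $|a_i|\le2^t$. The vector $\xi=a_0F(X)+a_1F(Z)+a_2F(-Z)$ is determined by $\mathcal D$. Let $\Ec_0$ be the event that $F$ has distortion at most $\eps$ on $\{X,Y,Z,-Z\}$. Conditioning on the signs shows that $\Prob(\Ec_0)\ge0.99$. On $\Ec_0$, Lemma~\ref{lem:rigid}(ii) gives
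\[
\|F(Y)-\xi\|^2\le40\cdot4^t\eps\le40\sqrt\eps=:\eta^2 .
\]

\emph{Test vectors.} Split $s_t$ into blocks $\sigma_1,\dots,\sigma_n\in\{\pm1\}^b$. For $\sigma\in\{\pm1\}^b$, let $y_{i,\sigma}$ be the unit vector equal to $\sigma/\sqrt b$ on block $i$ of group $t$. With $\rho$ the normalized Hamming distance,
\begin{equation}\label{eq:corr}
\ip{Y}{y_{i,\sigma}}=\frac{\sqrt3}{2\sqrt n}\big(1-2\rho(\sigma,\sigma_i)\big).
\end{equation}
Let $\Ec_i$ be the event that $F$ has distortion at most $\eps$ on $\{Y\}\cup\{y_{i,\sigma}\}_\sigma$. Again $\Prob(\Ec_i)\ge0.99$. Define $\ell_{i,\sigma}$ and $f_{i,\sigma}$ by the formulas of Lemma~\ref{lem:rigid}(i) with $y=y_{i,\sigma}$. They depend only on $\omega$, and so does the set $I=\{i:\max_\sigma\|f_{i,\sigma}\|\le3/2\}$. Note that $\Ec_i$ implies $i\in I$.

\emph{Correcting $\xi$.} Consider the seminorm
\[
|v|_*=\frac1n\sum_{i\in I}\max_\sigma|\ip{v}{f_{i,\sigma}}| .
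\]
Each maximum runs over a symmetric family of $2^b$ vectors of norm at most $3/2$, so $\E|g|_*\le2\sqrt b$. By the dual Sudakov inequality, the Euclidean ball of radius $\eta$ is covered by $|\cdot|_*$-balls of radius $\eps$ around a set $\mathcal V$ that depends only on $\omega$, with
\[
\log_2|\mathcal V|\le C\sqrt\eps\,b\,\eps^{-2}\le k/10
\]
if $\eps_0$ is small enough. On $\Ec_0$, choose $v\in\mathcal V$ with $|F(Y)-\xi-v|_*\le\eps$. Otherwise choose any $v\in\mathcal V$.

\emph{Reading the signs.} Let $\hat\sigma_i$ maximize $\ell_{i,\sigma}(\xi+v)$ over $\sigma$. It is determined by $(\mathcal D,v)$. Put $r_i=\max_\sigma|\ip{F(Y)-\xi-v}{f_{i,\sigma}}|$. On $\Ec_i$, every $\ell_{i,\sigma}(\xi+v)$ is within $5\eps/2+r_i$ of \eqref{eq:corr}, so
\[
\rho(\hat\sigma_i,\sigma_i)\le\sqrt{n/3}\,(5\eps+2r_i).
\]
On $\Ec_0$ we have $\frac1n\sum_{i\in I}r_i\le\eps$. The expected fraction of wrong signs is therefore at most $0.01+0.01+7\eps\sqrt{n/3}<0.07$. Subadditivity of entropy and concavity of the binary entropy function $h_2$ now give
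\[
\mathsf H(s_t\mid\mathcal D)\le\mathsf H(v\mid\mathcal D)+k\,h_2(0.07)\le0.1k+0.37k,
\]
which proves \eqref{eq:ent}.
\end{proof}

For a fitted pseudo-metric, the example is a sphere with many small bumps and two large ones. Only the direction of the large bumps is hidden from the encoder. Let $n$ be a power of two, and let $s_1,\dots,s_n\in\{\pm1\}^n$ now denote the rows of a Hadamard matrix. Say that a subspace $S\subset\R^n$ \emph{captures} a column of this matrix if the column is within $1/2$ of $S$ in the maximum norm.

\begin{lem}\label{lem:example}
A subspace $S$ captures at most $\frac43\dim S$ columns. Moreover, let $0<r\le1$ and $N\ge n+d+1$. There are numbers $c_0\gtrsim1$ and $\eta\gtrsim r^2n^{-1/2-2/d}$, points
\[
x_a=(u_a,\eta s_a),\qquad y_i=(u_*,c_0e_i)\qquad(a,i\le n)
\]
of $\R^{d+1}\times\R^n\subset\R^N$ with $\|x_a-x_1\|\le r$, and manifolds $K_1,\dots,K_n\in\Mc$, such that $K_i$ contains $x_1,\dots,x_n$ and $\pm y_i$.
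\end{lem}

\begin{proof}
The columns are orthogonal and have norm $\sqrt n$, so the squared norms of their projections onto $S$ sum to $n\dim S$. A captured column contributes at least $3n/4$. This proves the first claim.

Let $\Sigma=\frac12\Sph^d$ and fix orthogonal $u_1,u_*\in\Sigma$. Extend $u_1$ to points $u_1,\dots,u_n\in\Sigma\cap B(u_1,r/4)$ at mutual distances at least $h$, where $h\asymp rn^{-1/d}$ and $h\le1/4$. Fix a smooth $\phi\colon\R^{d+1}\to[0,1]$, supported in the open ball of radius $1/2$, with $\phi(0)=1$. Set $\eta=c_0h^2/\sqrt n$ and
\[
\psi_i(u)=\sum_{a}\phi\Big(\frac{u-u_a}{h}\Big)\eta s_a+\big[\phi(4(u-u_*))-\phi(4(u+u_*))\big]c_0e_i .
\]
The bumps have disjoint supports and $\|\eta s_a\|=c_0h^2$. For a small constant $c_0$, the norms of $\psi_i$, $D\psi_i$ and $D^2\psi_i$ are thus at most $0.1$ everywhere. Let $\chi(u)=(u,\psi_i(u))$ and $K_i=\chi(\Sigma)$. This manifold contains the stated points, lies in $0.6B_2^N$, and has volume at most $0.55^d\,\mathrm{vol}(\Sph^d)$.

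For $u,u'\in\Sigma$, the component of $u'-u$ normal to $\Sigma$ at $u$ has length $\|u'-u\|^2$. Taylor's formula gives
\[
\dist\big(\chi(u')-\chi(u),T_{\chi(u)}\big)\le(1.1+0.05)\|u'-u\|^2\le2\|\chi(u')-\chi(u)\|^2 .
\]
By \eqref{eq:reach}, the reach is at least $1/4$.
\end{proof}

\subsection{Lemmas for the upper bounds}
The quantizer enters only through the following standard estimate.

\begin{lem}\label{lem:enc}
If $K\subset B_2^N$ and $w(K)^2\le p$, then with probability at least $1-e^{-2p}$ we have $\|\Vt q(x)-Gx\|\le p^{-3}$ for all $x\in K$.
\end{lem}

\begin{proof}
By Gaussian concentration, $\sup_{x\in K}\|Ax\|_\infty\le w(K)+3\sqrt m\le4\sqrt m$, except with probability $2me^{-9m/2}\le e^{-2p}$. Then $|y_i|\le1/2$, and $|u_i|\le1$ by induction. In each block, $\sum_i\beta^{-i}(y_i-q_i)=\beta^{-\lambda}u_\lambda$. Since $\|v\|\ge2/3$, we get $\|\Vt(y-q)\|\le12\sqrt m\,\beta^{-\lambda}\le p^{-3}$.
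\end{proof}

From now on $p$ is large. Call a set $T$ \emph{$\delta$-thin} if $\rad(T)\le\delta$ and $\Cov(T,u\delta)\lesssim p\,u^{-5d}$ for $0<u\le1$. Removing the span of about $p$ tangent planes from a manifold leaves a thin set.

\begin{lem}\label{lem:geom}
Let $K\in\Mc$, $x_0\in K$, $0<h\le r\le2$ and $K'=K\cap B(x_0,r)$. There is a subspace $H_h$ of dimension $O((r/h)^d)$ such that
\begin{equation}\label{eq:tail}
\dist(x,H_h)\lesssim h^2,\qquad\dist(x-y,H_h)\lesssim h\|x-y\|\qquad(x,y\in K').
\end{equation}
For a suitable $h\asymp rp^{-1/d}$ we have $\dim H_h\le\zeta^2p/2$, and $P_{H^\perp}K'$ is $\delta$-thin with $\delta\asymp h^2$ for every subspace $H\supset H_h$. Finally, the set $\Theta$ of normalized secants of $K$ satisfies $\Cov(\Theta,u)\lesssim u^{-4d}$ for $u\le1$.
\end{lem}

\begin{proof}
Let $H_h$ be spanned by a smallest $h$-net of $K'$ and the tangent spaces at its points. The first bound in \eqref{eq:tail} follows from \eqref{eq:reach}, and it implies the second when $\|x-y\|\ge h$. If $\|x-y\|<h$, let $x'$ be the net point nearest to $x$. Then \eqref{eq:reach} and the bound on tangent angles give $\dist(x-y,T_{x'})\lesssim h\|x-y\|$.

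Take $h=C_2rp^{-1/d}$ with $C_2$ large. By \eqref{eq:tail}, $P_{H^\perp}$ is $O(h)$-Lipschitz on $K'$. Hence for $\delta$ a large constant multiple of $h^2$ we have $\Cov(P_{H^\perp}K',u\delta)\le\Cov(K',uh)\lesssim pu^{-d}$.

For the last claim take $K'=K$ and $h=u$. Directions of secants shorter than $u$ lie within $O(u)$ of $O(u^{-d})$ unit balls of dimension $d$. All other directions lie within $O(u)$ of the directions between points of a $u^2/4$-net.
\end{proof}

A union bound over a thin set would lose a factor $\sqrt{\log p}$. The next two lemmas avoid this loss by splitting off a small part of the Gaussian noise and cancelling it with further measurements.

\begin{lem}\label{lem:thin}
If $T$ is a $\delta$-thin subset of a Euclidean space, there is a closed convex set $\mathcal K$ such that $\sup_{t\in T}|\ip{g'}{t}|\lesssim\delta$ for all $g'\in\mathcal K$, and $\E\dist(g,\mathcal K)\le\zeta\sqrt p$.
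\end{lem}

\begin{proof}
Let $T_0=\{0\}$, and for $i\ge1$ let $T_i$ be a smallest $2^{-i}\delta$-net of $T$. Link each point of $T_i$ to a nearest point of $T_{i-1}$. Level $i$ has $O(p2^{5di})$ links, each of length at most $2^{1-i}\delta$. For a constant $a$, let $\mathcal K$ consist of all $g'$ with $|\ip{g'}{z}|\le a\sqrt i\,2^{1-i}\delta$ for every $i$ and every link $z$ of level $i$. Summing along chains gives the first claim. By the slab inequality, if $a$ is large enough,
\[
\Prob(g\in\mathcal K)\ge\prod_{i\ge1}\big(1-e^{-a^2i/2}\big)^{|T_i|}\ge e^{-\zeta^2p/2}.
\]
Concentration of $\dist(g,\mathcal K)$ gives $\Prob(g\in\mathcal K)\le\exp\big(-\frac12(\E\dist(g,\mathcal K))^2\big)$. The second claim follows.
\end{proof}

\begin{lem}\label{lem:eval}
Let $K'\subset\R^N$ be compact, let $\dim H\le\zeta^2p$, and let $P_{H^\perp}K'$ be $\delta$-thin. With probability at least $1-e^{-\zeta^2p}$, for every matrix $R$ with $N$ columns there is a matrix $U$ such that
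\[
\|U\|\le2\|R\|_F,\qquad\sup_{x\in K'}\|Rx-UGx\|\lesssim\frac{\delta}{\sqrt p}\,\|R\|_F .
\]
\end{lem}

\begin{proof}
Let $\mathcal B$ be the convex hull of $K'\cup(-K')$. Apply Lemma~\ref{lem:thin} to $P_{H^\perp}K'$, and let $g'$ be the point of $\mathcal K$ nearest to $g$. The decomposition
$\ip{g}{z}=\ip{P_Hg}{z}+\ip{g'}{P_{H^\perp}z}+\ip{g-g'}{P_{H^\perp}z}$
gives
\[
w(\mathcal B\cap\rho B_2^N)\le2\zeta\rho\sqrt p+O(\delta)\le3\zeta\rho\sqrt p
\]
for a suitable $\rho\asymp\delta/\sqrt p$. By \eqref{eq:dev} with $u=\zeta\sqrt p$, with the stated probability, $\|Gz\|\ge\rho/2$ whenever $z\in\mathcal B$ and $\|z\|=\rho$. Scaling down longer vectors, we obtain $\|z\|\le2\|Gz\|+\rho$ on all of $\mathcal B$. For $a\in\R^N$, the minimax theorem now gives
\[
\min_{\|b\|\le2\|a\|}\max_{z\in\mathcal B}\big(\ip{a}{z}-\ip{b}{Gz}\big)=\max_{z\in\mathcal B}\big(\ip{a}{z}-2\|a\|\|Gz\|\big)\le\rho\|a\| .
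\]
Let $b(a)$ be a minimizer. Since $\mathcal B$ is symmetric, $|\ip{a}{z}-\ip{b(a)}{Gz}|\le\rho\|a\|$ on $\mathcal B$.

Let $\xi$ be a vector of independent random signs and set $U=\E_\xi[\xi\,b(R^T\xi)^T]$. Then
\[
Rz-UGz=\E_\xi\big[\xi\,\big(\ip{R^T\xi}{z}-\ip{b(R^T\xi)}{Gz}\big)\big].
\]
Bessel's inequality gives $\|\E_\xi[\xi f]\|^2\le\E_\xi f^2$ for scalar $f$, and $\E_\xi\|R^T\xi\|^2=\|R\|_F^2$. Hence $\|Rz-UGz\|\le\rho\|R\|_F$ on $\mathcal B$. In the same way, $\|Uy\|\le2\|R\|_F\|y\|$ for all $y$.
\end{proof}

\begin{lem}\label{lem:fit}
Let $K\in\Mc$. With probability $1-O(p^{-2})$ there is a matrix $W$ with $\|W\|\lesssim1$ and $\dis_K(WG)\lesssim p^{-1/2-2/d}$.
\end{lem}

\begin{proof}
Splitting the rows into two halves and rescaling changes $p$ by a bounded factor. We may therefore work with two independent copies $G,G'$.

Put $\mu=\sqrt{\log p}$. Apply Lemma~\ref{lem:geom} with $r=2$, so that $K'=K$, and with $h\asymp p^{-1/d}$ and $\delta\asymp h^2$ as given there. Set
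\[
H'=H_{1/\mu},\qquad H=H_h+H',\qquad\eps=\delta/\sqrt p\asymp p^{-1/2-2/d}.
\]
Then $n':=\dim H'\lesssim\mu^d$ and $\dim H\le\zeta^2p$. Write $z_\perp=P_{H^\perp}z$. For $z\in K-K$, \eqref{eq:tail} gives
\begin{equation}\label{eq:sizes}
\|z_\perp\|\lesssim\min\{\delta,\,h\|z\|\},\qquad\|(P_H-P_{H'})z\|\lesssim\|z\|/\mu .
\end{equation}
Each event used below fails with probability $O(p^{-2})$.

\emph{A first map.} Let $G_H$ be the restriction of $G$ to $H$. By \eqref{eq:dev}, its least singular value is at least $1/2$. Condition on $G_H$; the restriction of $G$ to $H^\perp$ is independent of it. Let $G_H^+\colon\R^p\to H$ be the pseudo-inverse, let $\Pi=I-G_HG_H^+$, and define
\[
W_0y=(G_H^+y,\ \gamma\Pi y),\qquad\gamma^2=\frac{p-\|G_H^+\|_F^2}{p-\dim H}\in(0,2].
\]
Then $\|W_0\|\le2$ and $\|W_0\|_F^2=p$. With $M=G_H^+GP_{H^\perp}$ we have
\[
W_0Gz=(P_Hz+Mz,\ \gamma\Pi Gz_\perp).
\]
Put $J=P_{H'}G_H^+$ and $M_0=P_{H'}M=JGP_{H^\perp}$.

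Let $K_0$ be a $p^{-3}$-net of $K$ with $O(p^{3d})$ points. For fixed $z$, the vector $Gz_\perp$ is distributed as $\|z_\perp\|g/\sqrt p$. Gaussian concentration, Bernstein's inequality and a union bound give, for all $z\in K_0-K_0$,
\begin{align}
|\ip{(P_H-P_{H'})z}{Mz}|&\lesssim\mu p^{-1/2}\|(P_H-P_{H'})z\|\,\|z_\perp\|\lesssim\eps\|z\|,\label{eq:t1}\\
\big|\|W_0Gz_\perp\|^2-\|z_\perp\|^2\big|&\lesssim\mu p^{-1/2}\|z_\perp\|^2\lesssim\mu h\,\eps\|z\|,\label{eq:t2}\\
\|M_0z\|&\lesssim(\sqrt{n'}+\mu)p^{-1/2}\|z_\perp\|\lesssim\min\{(\sqrt{n'}+\mu)\eps,\ h\|z\|\}.\label{eq:t3}
\end{align}
The second inequality in each line uses \eqref{eq:sizes}.

\emph{Correcting the noise in $H'$.} Let $b_1,\dots,b_{n'}$ be an orthonormal basis of $H'$, and put $\Theta'=\Theta\cup\{b_i/i:i\le n'\}$. We still have $\Cov(\Theta',u)\lesssim u^{-4d}$. Therefore
\[
\{(J^T\theta)\otimes x_\perp:\ \theta\in\Theta',\ x\in K\}\subset\R^p\otimes H^\perp
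\]
is $2\delta$-thin. The restriction of $\sqrt p\,G$ to $H^\perp$ is a standard Gaussian vector in this space. By Lemma~\ref{lem:thin} and concentration, it equals $\Gamma'+\Gamma''$ with $\Gamma'\in\mathcal K$ and $\|\Gamma''\|_F\le\sqrt p$. Thus $M_0=M'+R$, where
\[
M'=p^{-1/2}J\Gamma'P_{H^\perp},\qquad R=p^{-1/2}J\Gamma''P_{H^\perp},\qquad\|R\|_F\le2,
\]
and $|\ip{\theta}{M'x}|\lesssim\eps$ for all $\theta\in\Theta'$ and $x\in K$. Both maps have range in $H'$. For nonzero $z\in K_0-K_0$ we deduce
\begin{equation}\label{eq:t4}
|\ip{z}{M'z}|\lesssim\eps\|z\|,\qquad\|M'z\|\lesssim\min\{(n')^2\eps,\ h\|z\|\}.
\end{equation}
The first bound uses $\theta=z/\|z\|$. The bound $(n')^2\eps$ uses $\theta=b_i/i$. The bound $h\|z\|$ follows from $\|M'z\|\le\|M_0z\|+2\|z_\perp\|$.

Define $\Psi z=W_0Gz-(Rz,0)$. Its first component is $P_Hz+(M-M_0)z+M'z$, and $(M-M_0)z$ is orthogonal to $H'$. Expanding the square gives
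\begin{align*}
\|\Psi z\|^2-\|z\|^2={}&2\ip{(P_H-P_{H'})z}{Mz}+2\ip{z}{M'z}\\
&+\big(\|W_0Gz_\perp\|^2-\|z_\perp\|^2\big)-\|M_0z\|^2+\|M'z\|^2 .
\end{align*}
Apply \eqref{eq:t1}--\eqref{eq:t4}, bounding each of the last two terms by the product of the two entries in its minimum. Any fixed power of $\mu$, multiplied by $h$, is $O(1)$. So the right side is $O(\eps\|z\|)$ in absolute value. Dividing by $\|\Psi z\|+\|z\|$ gives $\dis_{K_0}(\Psi)\lesssim\eps$.

\emph{Realizing the correction.} By Lemma~\ref{lem:eval} for $G'$, there is $U$ with $\|U\|\le4$ and $\|Rx-UG'x\|\lesssim\eps$ on $K$. Define $W(y,y')=W_0y-(Uy',0)$. Then $\|W\|\lesssim1$, and $W(Gx,G'x)$ is within $O(\eps)$ of $\Psi x$ for $x\in K$. This map therefore has distortion $O(\eps)$ on $K_0$.

Finally, $w(\Theta)\lesssim1$ by Dudley's bound, so \eqref{eq:dev} shows that $G$ and $G'$ are $2$-Lipschitz on $K$. Passing from $K_0$ to $K$ adds $O(p^{-3})=O(\eps)$ to the distortion.
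\end{proof}

\begin{remark}
Our lower bounds concern additive embeddings with Euclidean pseudo-metrics, and affine recovery. They do not exclude faster recovery through an analysis that controls only relative distortion, as is done for unquantized measurements in \cite{IM,EW}.
\end{remark}

\begin{remark}
The lower bounds cover every encoder in \cite{ILNS}, including $\Sigma\Delta$ schemes of any order and the structured ensembles. The upper bounds are proved only for Gaussian measurements. We do not know whether the factor $\log(1/\eps)$, which is necessary in Theorem~\ref{thm:fixed}, is also necessary for binary encoders in Theorem~\ref{thm:fitted}.
\end{remark}

\end{document}
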